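# Using Qualitative Relationships for Inference with Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination takes time of order $N^{w+1}$ in a graphical model with treewidth $w$ and $N$ states per variable. We show that positive qualitative relationships allow state-space abstraction to remove $w$ from the exponent of $N$. For every model with log-supermodular factors, our randomized algorithm approximates the partition function and posterior probabilities to relative error $\varepsilon$. Its running time is $2^{O(w^4)}$ times a fixed polynomial in the input size and $1/\varepsilon$. Interactions may be arbitrarily strong, and evidence arbitrarily unlikely. In contrast, exact inference in these models is W[1]-hard, as is approximate inference under first-order dominance alone.

## 1 Introduction

Models of times, positions and prices need many states per variable. Exact inference then becomes expensive even on sparse graphs, because its tables have up to $N^{w+1}$ entries (Lauritzen & Spiegelhalter 1988). A model with a thousand states per variable and treewidth ten is far out of reach, although its pairwise factors fit easily in memory.

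One response is to merge neighboring states. Wellman and Liu (1994) evaluate a network on *superstates*, which they split as time permits. Liu and Wellman (1998) use the signs of qualitative influences to turn such evaluations into bounds that tighten with each split. These results leave open whether qualitative knowledge can guarantee an accurate answer at a cost fundamentally below that of exact inference.

Another response is to seek only the most probable assignment. For *attractive* models, whose factors are log-supermodular, this is submodular minimization and takes polynomial time. Summation is harder. To our knowledge, every previous approximation scheme for this class needs time $N^{\Omega(w)}$ in the worst case, even with pairwise factors.

In this paper, we prove that approximate inference in attractive models is fixed-parameter tractable in the treewidth alone. The main tool is a new form of abstraction. We write the logarithm of a message as a short sum of increments and give each increment its own superstates. For fixed treewidth, polylogarithmically many superstates per variable suffice for each increment, even when no single coarse partition describes the message.

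Section 2 states the main theorem. Section 3 bounds the interactions present at probable assignments, and Section 4 abstracts functions whose interactions are bounded. Section 5 combines these results into an algorithm. Section 6 gives applications and hardness results, and Section 7 discusses earlier work.

## 2 Background

### 2.1 Qualitative relationships

A *model* has $n$ variables, each with at most $N\ge2$ linearly ordered states, and nonnegative factors $\psi_i$. Its partition function is $Z=\sum_x\prod_i\psi_i(x)$. Its treewidth $w$ is that of the graph joining variables that share a factor. We write $k=w+1$, and use $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

**Definition 1** *A function $\psi\ge0$ is log-supermodular if $\psi(x\wedge y)\psi(x\vee y)\ge\psi(x)\psi(y)$ for all $x,y$, that is, if $-\ln\psi$ is submodular. A model is attractive if all its factors are log-supermodular.*

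Products preserve log-supermodularity. So do summing out variables and merging consecutive states, by the four functions theorem (Ahlswede & Daykin 1978; Karlin & Rinott 1980).

For a strictly positive function, the condition can be checked on pairs of variables. In a conditional probability table, it therefore has two parts. Between a child and a parent, it is the likelihood-ratio form of positive influence, which implies the first-order influence of Wellman (1990). Between two parents, it is positive product synergy (Wellman & Henrion 1993), which excludes explaining away. We need the condition only after evidence has been instantiated.

**Example 1** *Let hidden integer variables have arbitrary independent priors, or form Markov chains with log-supermodular transitions. Let each observation depend either on one variable, or on two variables through a likelihood $g(x_a-x_b)$ with $g$ log-concave. The posterior is attractive. This covers skills inferred from logistic comparisons, and arrival times inferred from elapsed times with Gaussian noise.*

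**Theorem 1** *There is a randomized algorithm that, given an attractive model and $\varepsilon\in(0,1)$, returns a number in $[e^{-\varepsilon}Z,e^{\varepsilon}Z]$ with probability at least $3/4$, in time*
$$2^{O(k^4)}\,(I/\varepsilon)^{O(1)}.$$
*Here the factors are tables of rationals, $I$ is the input length, and the implied constants are absolute.*

*Strictly positive factors may instead be given by value oracles. In that case $I$ is the sum of $n$, $N$, the number of factors, and a given bound $H\ge1$ on $\sum_i\max|\ln\psi_i|$.*

Sections 3–5 prove this theorem. Real quantities need only be computed to polynomially many bits, and we suppress this rounding.

### 2.2 Thresholds and schedules

Number the states of each variable from zero. A *threshold* is a pair $(v,a)$ consisting of a variable $v$ and one of its states $a\ge1$. We identify an assignment $x$ with the set $\{(v,a):x_v\ge a\}$ and with that set's indicator vector. Minimum and maximum become intersection and union.

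A *schedule* is a list $p_1,\dots,p_m$ of all thresholds in which those of each variable appear in increasing order. Its *prefixes* $\gamma_i=\{p_1,\dots,p_i\}$, for $0\le i\le m$, are assignments.

**Definition 2** *A random assignment $X$ is $\sigma$-aligned with a schedule if the numbers $\theta_i=\Pr(p_i\in X)$, together with $\theta_0=1$ and $\theta_{m+1}=0$, satisfy*
$$\theta_i-\theta_{i+1}\ge\sigma\qquad(0\le i\le m).\tag{1}$$

Marginals of a $\sigma$-aligned distribution are $\sigma$-aligned with the induced schedule.

**Definition 3** *Let $F$ take values in $\mathbb R\cup\{+\infty\}$ and be finite on prefixes. Put*
$$\bar F(x)=F(\gamma_0)+\sum_{i:\,p_i\in x}\big(F(\gamma_i)-F(\gamma_{i-1})\big).$$
*The excess of $F$ is $D_F=F-\bar F$.*

Excess is linear in $F$ and vanishes on prefixes. It is submodular when $F$ is. The next two lemmas are standard.

**Lemma 1** *Let $F$ be submodular on at most $k$ variables.*

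*(a) (Edmonds 1970) If $F$ is finite on prefixes, then $D_F\ge0$.*

*(b) Let $F\ge0$ and fix $z$. Suppose that for all variables $a,b$, possibly equal, some $y^{ab}$ has $y^{ab}_a\ge z_a$, $y^{ab}_b\le z_b$ and $F(y^{ab})\le c$. Then $F(z)\le k^2c$.*

Proof. For (a), let $F(x)$ be finite. For $p_i\in x$, submodularity gives $F(x\cap\gamma_i)-F(x\cap\gamma_{i-1})\ge F(\gamma_i)-F(\gamma_{i-1})$. Sum these inequalities. For (b), we have $z=\bigvee_a\bigwedge_b y^{ab}$, and both $F(x\wedge y)$ and $F(x\vee y)$ are at most $F(x)+F(y)$. ∎

**Lemma 2** *Let $K\subseteq[0,1]^m$ be an explicitly given polytope, and let $y^*\in K$ and $c\in\mathbb R$ be unknown. Suppose that for any $y\in K$ we can obtain an affine function $\ell$, with gradient norm at most $\Gamma$, such that $\ell(y)\ge c-\xi$ and $\ell(y^*)\le c+\xi$. Then $O(1+m\Gamma^2/\xi^2)$ calls and polynomial additional time determine $c$ within $2\xi$.*

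Proof. Projected gradient descent produces points $y_j$, with responses $\ell_j$, for which the average of $\ell_j(y_j)-\ell_j(y^*)$ is at most $\xi$ (Zinkevich 2003). Return $\min_j\ell_j(y_j)$. ∎

## 3 Bounding the excess

The excess of an assignment adds up contributions from as many as $kN$ thresholds. We show that under alignment it is nevertheless small at every probable assignment.

In this section, $X$ has a log-supermodular distribution $\mu$ on at most $k$ variables, and is $\tau$-aligned for some $0<\tau\le1/2$. Let $F=-\ln\mu$.

**Theorem 2** *There is an absolute constant $C$ such that $\mu(x)\ge\tau$ implies $D_F(x)\le Ck^6\ln^2(N/\tau)$.*

Let $q$ precede $p$ in the schedule. We call $(q,p)$ an *inversion* of $z$ if $p\in z$ and $q\notin z$. We call it *rare* if $\Pr(p\in X,q\notin X)<\tau/4$. The following lemma says that a variable which can rarely fall behind another cannot often get far ahead of it either.

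**Lemma 3** *Let $q_1,p_1,\dots,q_r,p_r$ occur in this order in the schedule, with the $q_i$ belonging to one variable and the $p_i$ to another. Suppose each $(q_i,p_i)$ is rare. If, with probability at least $\tau$, $X$ contains every $q_i$ and no $p_i$, then $r\le1+5\ln(1/\tau)$.*

Proof. Let $U$ count the $p_i$ in $X$, and let $V$ count the $q_i$ in $X$. The distribution of $(U,V)$ is log-supermodular. Fix $1\le i<r$ and put $f=\Pr(U<i,V>i)\ge\tau$.

Since $p_i$ precedes $q_{i+1}$, alignment gives $\Pr(U\ge i)\ge\Pr(V>i)$. Hence $\Pr(U\ge i,V\le i)\ge f$. On this last event, either $U=V=i$, or one of $(q_i,p_i)$ and $(q_{i+1},p_{i+1})$ is an inversion of $X$. Thus $\Pr(U=V=i)\ge f-\tau/2\ge f/2$. By log-supermodularity,
$$\Pr(U=i,V>i)\,\Pr(U<i,V=i)\ge f\,\Pr(U=V=i)\ge f^2/2,$$
so one of the two factors on the left is at least $f/2$. Log-supermodularity also gives
$$f\,\Pr(U=i,V=r)\ge\Pr(U=i,V>i)\,\Pr(U<i,V=r),$$
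$$f\,\Pr(U=0,V=i)\ge\Pr(U<i,V=i)\,\Pr(U=0,V>i).$$
Therefore at least one of the following holds:
$$\Pr(U\le i,V=r)\ge\tfrac32\Pr(U<i,V=r),$$
$$\Pr(U=0,V\ge i)\ge\tfrac32\Pr(U=0,V>i).$$
The same alternative holds for at least $(r-1)/2$ values of $i$. Starting from $\Pr(U=0,V=r)\ge\tau$, we obtain $1\ge(3/2)^{(r-1)/2}\tau$. ∎

Proof of Theorem 2. First let $z$ have no rare inversion. Every event $\{X_a\ge z_a,\ X_b\le z_b\}$ then has probability at least $\tau/4$, since alignment covers the cases that are not inversions. Each such event contains an assignment of probability at least $\tau/(4N^k)$. By Lemma 1(b),
$$F(z)\le L_0:=k^2\ln(4N^k/\tau).\tag{2}$$
In particular, $F$ is finite on prefixes.

Now let $\mu(x)\ge\tau$. For each variable, cut the schedule after its last threshold in $x$. This covers $x$ by at most $k$ segments. Within a segment, $x$ contains all or none of the thresholds of each variable.

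An *obstacle* is an interval of a segment, from $q$ to $p$, such that $(q,p)$ is rare, $q\in x$ and $p\notin x$. Applying Lemma 3 to each ordered pair of variables, a segment has at most $r_0=k^2(1+5\ln(1/\tau))$ disjoint obstacles.

Scan each segment, growing a run of consecutive thresholds. When the next threshold would complete an obstacle in the run, close the run, make that threshold a run by itself, and begin again. The obstacles encountered are disjoint. We obtain at most $2r_0+1$ runs per segment, and none contains an obstacle.

For a run $Y=\gamma_t\setminus\gamma_s$, the set $z=\gamma_s\cup(Y\setminus x)$ is an assignment. Any inversion $(q,p)$ of $z$ has $q\in Y\cap x$ and $p\in Y\setminus x$, so it is not rare. By (2) and Lemma 1(a), $\bar F(z)\le L_0$. The thresholds in $Y\cap x$ therefore contribute $\bar F(\gamma_t)-\bar F(z)\ge-L_0$ to $\bar F(x)$. Summing over runs gives
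$$D_F(x)\le\ln(1/\tau)+k(2r_0+1)L_0=O\big(k^6\ln^2(N/\tau)\big).\qquad∎$$

## 4 State-space abstraction

One partition per variable cannot give tight bounds on attractive models in general.

**Example 2** *The factor $\mathbf 1[x_1=x_2]$ is log-supermodular and has $Z=N$. Give each variable $b$ superstates, and replace the factor by its maximum on each pair of superstates. The common refinement of the partitions has fewer than $2b$ intervals, so the resulting upper bound is at least $N^2/(2b)$.*

We abstract increments of a function instead. To allow constraints between variables, let $P$ be a partially ordered set partitioned into at most $k$ chains, each with fewer than $N$ elements. We continue to call these chains variables. An *ideal* is a downward closed subset of $P$.

**Theorem 3** *Let $D$ be submodular on the ideals of $P$, with values in $[0,L]$, where $L\ge1$. Let $0<\delta\le1$. Given an oracle for $D$ with error at most $\delta/4^{k+2}$, we can build a table in time*
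$$N^{O(1)}\big(2^kL\log_2N/\delta\big)^{O(k^3)}$$
*from which $D(x)$ can be read within $\delta$, for every ideal $x$, in time $2^k(kN)^{O(1)}$.*

### 4.1 Blocks

Write ${\downarrow}p=\{u:u\le p\}$ and ${\uparrow}q=\{u:u\ge q\}$. A *block* is a set $[q,p]={\uparrow}q\cap{\downarrow}p$ whose endpoints $q\le p$ belong to the same variable. It may include elements of other variables. There are at most $kN^2$ blocks.

**Lemma 4** *Given ideals $x\subseteq y$, we can pass from $x$ to $y$ through ideals by adding at most $2^k-1$ disjoint blocks contained in $y\setminus x$.*

Proof. Choose a variable that meets $y\setminus x$, and let $q$ and $p$ be its least and greatest elements there. Put $x'=y\setminus{\uparrow}q$ and $x''=x'\cup{\downarrow}p$. These are ideals with $x\subseteq x'\subseteq x''\subseteq y$ and $x''\setminus x'=[q,p]$. The chosen variable meets neither $x'\setminus x$ nor $y\setminus x''$. Apply induction on the number of variables to these two differences. ∎

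A *context* of a block $Q=[q,p]$ is an ideal $x$, disjoint from $Q$, such that $x\cup Q$ is an ideal. The contexts are exactly the ideals between ${\downarrow}p\setminus Q$ and $P\setminus{\uparrow}q$. On them define
$$\varphi_Q(x)=D(x)-D(x\cup Q).$$
Submodularity makes $\varphi_Q$ increasing. By Lemma 4, any value of $D$ equals $D(\emptyset)$ minus fewer than $2^k$ values of the functions $\varphi_Q$. It remains to tabulate each $\varphi_Q$.

### 4.2 Sensitive blocks

Fix $Q$ and $0<\alpha\le1$. A block $C$ is *sensitive* if there are contexts $x$ and $x\cup C$ of $Q$, with $x\cap C=\emptyset$, such that $\varphi_Q(x\cup C)-\varphi_Q(x)\ge\alpha$. Different sensitive blocks may use unrelated contexts. Even so, a variable has few disjoint ones.

**Lemma 5** *Put $\ell=\lfloor2L/\alpha\rfloor+1$ and $h=2^{k+2}k\ell$. Let $C_s=[q_s,p_s]$, $1\le s\le r$, be sensitive blocks with $q_1\le p_1<q_2\le p_2<\cdots$ in one variable $j$. Then $r<h^{3k^2}$.*

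Proof. Suppose otherwise, and let $x^s$ witness the sensitivity of $C_s$. For $s<s'$, all of $C_s$ lies strictly below $q_{s'}$, so $C_s\subseteq x^{s'}$. We find many witnesses that increase together on some variables and can be varied freely on the rest.

*Selecting witnesses.* For a set $G$ of indices, put
$$W(G)=\bigcup_{s\in G}x^s\setminus\bigcap_{s\in G}x^s.$$
Two distinct variables are *linked* in $G$ if $W(G)$ contains a comparable pair with one element from each. Shrinking $G$ creates no links.

Start with all indices. While $G$ has a subset of size at least $|G|/h^3$ with fewer linked pairs, replace $G$ by that subset. This happens fewer than $k^2$ times, so finally $|G|\ge h$. Let $A$ be the component of $j$ in the graph of links, and fix a spanning tree of $A$.

For each variable $a$, sort $G$ by the number of elements of $a$ in $x^s$. Cut the sorted list into $h$ consecutive *classes* of size at most $2|G|/h$. For each tree edge $ab$, the classes of $a$ and $b$ divide $G$ into $h^2$ *cells*. Discard every index that lies, for some tree edge, in a cell smaller than $|G|/h^3$. This discards at most $k|G|/h\le|G|/2$ indices.

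By the stopping rule, $a$ and $b$ are linked in every cell of $ab$ of size at least $|G|/h^3$. For each such cell, choose a comparable pair witnessing the link and record which variable holds the greater element. At least $|G|/2^k$ surviving indices have the same records on all tree edges.

From these, greedily choose $\ell+1$ indices, no two of which share a class of any variable. This is possible because each choice excludes at most $2k|G|/h=|G|/(2^{k+1}\ell)$ indices.

*The chosen witnesses increase on $A$.* Consider a tree edge $ab$ whose record says that $a$ holds the greater element. Suppose a chosen index $s$ has a lower $a$-class but a higher $b$-class than a chosen index $s'$. Let $u_b<u_a$ be the pair chosen for the cell of $s$.

Some witness in that cell contains $u_a$. Since $s'$ has a higher $a$-class, $x^{s'}$ contains $u_a$, and hence $u_b$. Some witness in the same cell omits $u_b$. Since $s'$ has a lower $b$-class, $x^{s'}$ omits $u_b$. This is a contradiction.

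All variables in $A$ thus order the chosen indices as $j$ does, which is their natural order. Write them as $s_0<\dots<s_\ell$.

*Telescoping.* Split $W(G)$ into the part $W_A$ belonging to variables in $A$ and the remainder $B$. No element of $W_A$ is comparable to an element of $B$. So if an ideal $x$ lies between $\bigcap_Gx^s$ and $\bigcup_Gx^s$, then $x\setminus B$ and $x\cup B$ are ideals in the same range. All of them are contexts of $Q$. For such $x$ put
$$\Psi(x)=D(x\setminus B)-D(x\cup B\cup Q).$$
This function depends only on $x\cap W_A$ and takes values in $[-L,L]$. If $x\subseteq y$ and $y\setminus x\subseteq W_A$, then submodularity gives
$$D(y\setminus B)-D(x\setminus B)\ge D(y)-D(x),$$
$$D(y\cup B\cup Q)-D(x\cup B\cup Q)\le D(y\cup Q)-D(x\cup Q).$$
Subtracting, we obtain
$$\Psi(y)-\Psi(x)\ge\varphi_Q(y)-\varphi_Q(x)\ge0.\tag{3}$$

For $i<\ell$, the block $C_{s_i}$ lies in $x^{s_{i+1}}\setminus x^{s_i}\subseteq W(G)$. Its elements are comparable to $q_{s_i}$, so it lies in $W_A$. Since the witnesses increase on $A$, (3) gives
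$$\Psi(x^{s_{i+1}})\ge\Psi(x^{s_i}\cup C_{s_i})\ge\Psi(x^{s_i})+\alpha.$$
Hence $\ell\alpha\le2L$, contrary to the choice of $\ell$. ∎

### 4.3 Refinement policy

We bound $\varphi_Q$ by its values at extreme contexts and split superstates until the bounds are close. This is the dominance and refinement idea of Liu and Wellman (1998), applied separately to each block.

Proof of Theorem 3. Set $\alpha=\delta/4^{k+1}$. The oracle gives $\varphi_Q$ within $\alpha/2$, and we store and reuse its answers.

For each block $Q$, maintain a set $J\subseteq P$ of cuts, initially empty. Call two contexts equivalent if they have the same intersection with $J$. There are at most $(|J|+1)^k$ equivalence classes. Each has a least member $x^-$ and a greatest member $x^+$, found by taking closures in $P$.

Suppose the estimate of $\varphi_Q(x^+)-\varphi_Q(x^-)$ exceeds $2^{k+1}\alpha$ for some class. Apply Lemma 4 to $x^-\subseteq x^+$. One of the resulting blocks has estimated increment greater than $2\alpha$, and is therefore sensitive. It avoids $J$, so its endpoints lie in a single *gap*, meaning a maximal run of one variable's elements outside $J$. Add the median of that gap to $J$, and repeat.

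The gaps split in one variable form a binary tree with at most $1+\log_2N$ levels. Gaps on the same level are disjoint, and each contains the endpoints of a sensitive block. By Lemma 5, the process stops with
$$|J|\le k(1+\log_2N)\,h^{3k^2},\qquad h=(2^kL/\delta)^{O(1)}.$$

At that point, the estimate of $\varphi_Q(x^-)$ is within $2^{k+2}\alpha$ of $\varphi_Q$ throughout its class. Store these estimates and an estimate of $D(\emptyset)$. Reading $D(x)$ by Lemma 4 incurs error at most $\alpha/4+(2^k-1)2^{k+2}\alpha\le\delta$. There are at most $kN^2$ blocks, which gives the stated time. ∎

## 5 Evaluating attractive models

### 5.1 Aligned models

We first suppose that the order of the threshold probabilities is known.

**Theorem 4** *Let a strictly positive attractive model be $\sigma$-aligned with a given schedule, and let $0<\eta\le\sigma$. With probability at least $1-\zeta$, we can estimate $\ln Z$ and every threshold probability within $\eta$, in time $2^{O(k^4)}(I/\eta)^{O(1)}\log(2/\zeta)$.*

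Proof. Compute a tree decomposition of width $w$ in time $2^{O(k^3)}n$ (Bodlaender 1996). Root and subdivide it so that it has $T=O(kn)$ nodes, each with at most two children. Arrange that each node *introduces* at most one variable absent from its parent's bag, treating the root's parent bag as empty. Assign each factor to a bag containing its variables. Let $S_t$ be the intersection of the bag at $t$ with its parent's bag. Put
$$d=2+\log_2T,\qquad\tau=\frac{\eta}{4TN^k},\qquad L=Ck^6\ln^2(N/\tau).$$

We process nodes from the leaves upward. At $t$ we add to the model a constraint that the assignment to $S_t$ lie in a set $\Lambda_t$. This set is defined by implications "$p\in x\Rightarrow q\in x$" with $q$ before $p$ in the schedule. Such constraints are log-supermodular and hold on all prefixes.

The *message* $M_t$ is a function on assignments to $S_t$. It is the sum, over variables introduced in the subtree of $t$, of the product of that subtree's factors and the constraints at proper descendants of $t$. It is log-supermodular and positive on prefixes. At each node we construct a table $\hat M_t$ satisfying
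$$M_t\mathbf 1_{\Lambda_t}\le\hat M_t\le e^{1/d}M_t\mathbf 1_{\Lambda_t}.\tag{4}$$
Assume this has been done below $t$.

*Step 1: evaluating $M_t$ at any point $x$.* Visit the subtree of $t$ in preorder, taking the smaller child subtree first. A node is *pending* if it is unvisited and its parent is visited. At most $d$ nodes are pending at once, since entering the smaller of two child subtrees at least halves the size.

A level-$i$ assignment $\omega$ fixes the variables introduced at the first $i$ nodes. Let $W(\omega)$ be the total weight of its completions. For $i\ge1$, this is a product of known factors and constraints with one term $M_u\mathbf 1_{\Lambda_u}$ for each pending node $u$. Replacing those terms by $\hat M_u$ defines $\hat W(\omega)$. For the level-0 assignment $\omega_0$, let $\hat W(\omega_0)$ be the sum of $\hat W$ over level 1. At every level,
$$W\le\hat W\le eW.$$

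If $\hat W(\omega_0)=0$, return zero. Otherwise place a Poisson number of particles, with mean $b$, at $\omega_0$. Each particle at $\omega$ independently produces a Poisson number of offspring at each extension $\omega'$ on the next level, with mean $\hat W(\omega')/\hat W(\omega)$.

The expected count at $\omega$ is $b\hat W(\omega)/\hat W(\omega_0)$. Each level therefore has at most $eb$ particles in expectation, and the count $Y$ on the last level has mean
$$bM_t(x)/\hat W(\omega_0)\ge b/e.$$

To bound the variance, reveal the levels in turn. Given the preceding level, the counts on a level are independent Poisson variables. A particle at $\omega$ contributes $W(\omega)/\hat W(\omega)\le1$ to the conditional mean of $Y$. Each martingale increment thus has variance at most $eb$, and $\operatorname{Var}Y\le e(T+1)b$.

By Chebyshev's inequality, $b=O(T/\xi^2)$ gives $M_t(x)$ to relative error $\xi$ with probability at least $0.9$. The same variance bound holds for the number of final particles containing a given threshold, so we also obtain threshold probabilities within $O(\xi)$. We abort a run that exceeds ten times the bound on its expected cost, and take medians of repeated runs to reduce the failure probability.

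The estimate $Y\hat W(\omega_0)/b$ is unbiased despite the errors in (4). Table errors therefore do not accumulate up the tree.

*Step 2: choosing $\Lambda_t$.* Take the transitive closure of the implications below $t$ and the orders within variables, and restrict it to the thresholds of $S_t$. The ideals of this partial order are exactly the support of $M_t$. On them, $|\ln M_t|\le H+n\ln N$. Let $D$ be the excess of $-\ln M_t$. Step 1 evaluates $D$ within any $\xi$ at a cost polynomial in $1/\xi$.

For each $q$ before $p$, we estimate within 1 the number
$$c(q,p)=\min\{D(x):x\text{ an ideal},\ p\in x,\ q\notin x\},$$
which is infinite if no such ideal exists.

For a finite value, use Lemma 2 with the extension of Lovász (1983). Let $K$ consist of the vectors $y$ in the unit cube that respect the implications and have $y_p=1$, $y_q=0$. Given $y\in K$, sort the thresholds by decreasing $y$, breaking ties by the schedule. The prefixes of this new order are ideals, and $y$ is a convex combination of those that contain $p$ and omit $q$. The affine function agreeing with $D$ on all the new prefixes is therefore at least $c(q,p)$ at $y$. By Lemma 1(a), it is at most $c(q,p)$ at a minimizing ideal. Its coefficients are polynomially bounded, and Step 1 estimates them as accurately as needed.

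Add the implication $p\Rightarrow q$ whenever the estimate exceeds $L+1$. Let $\Lambda_t$ be the ideals of the enlarged order. Every ideal with $D\le L$ belongs to $\Lambda_t$. Conversely, let $z\in\Lambda_t$. Each inversion of $z$ is an inversion of some assignment with $D\le L+2$. For the other pairs of variables in Lemma 1(b), a prefix serves as $y^{ab}$. Hence
$$0\le D\le k^2(L+2)\quad\text{on }\Lambda_t.\tag{5}$$

*Step 3: building the table.* By (5), Theorem 3 applies to $D$ on $\Lambda_t$. Use $\delta=1/(4d)$. Estimate the affine part of $-\ln M_t$ uniformly within $\delta$ from its values on prefixes. Together these give $\ln M_t$ within $2\delta$ on $\Lambda_t$. Add $2\delta$, exponentiate, and use zero outside $\Lambda_t$. This establishes (4).

*Effect of the constraints.* We claim that each constraint removes at most a fraction $\eta/(4T)$ of the remaining mass. Assume this holds before $t$. The current distribution is then within $\eta/4$ of the original in total variation, so it is still $\tau$-aligned.

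Its marginal on $S_t$ is proportional to $M_t$ times the message from the rest of the model. The latter message is also log-supermodular and positive on prefixes. By linearity and Lemma 1(a), the excess of the negative log marginal is at least $D$. Every assignment removed at $t$ has $D>L$, so its probability is below $\tau$ by Theorem 2. There are at most $N^k$ such assignments, which proves the claim.

Altogether the constraints change $\ln Z$ by at most $\eta/2$ and every probability by at most $\eta/4$. Step 1 at the root now supplies the required estimates.

*Running time.* Sampling reads completed tables and never calls another sampler. Apart from $2^{O(k^3)}$ and fixed polynomial factors, the only cost is the factor from Theorem 3. With $s=2TN/\eta$, this factor is $(2^k\ln s)^{O(k^3)}$. Since $(\ln s)^c\le c!\,s$ for every positive integer $c$, it is at most $2^{O(k^4)}s$. A union bound over all calls to Step 1 gives the stated confidence. ∎

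### 5.2 Models without alignment

We remove the alignment assumption by adding single-variable factors that force prescribed threshold probabilities. We then optimize over the prescription.

Proof of Theorem 1 for positive factors. Let $E=-\sum_i\ln\psi_i$, so that $|E|\le H$. For $\beta\in[0,1]$ and $\lambda\in\mathbb R^m$, let $\mu_{\beta,\lambda}$ have weights $\exp(-\beta E(x)+\langle\lambda,x\rangle)$ and partition function $Z_{\beta,\lambda}$. These models are attractive and have the original graph.

*Fitting prescribed probabilities.* Fix a schedule and a vector $\theta$ satisfying (1). Define
$$\Phi_\beta(\lambda)=\ln Z_{\beta,\lambda}-\langle\lambda,\theta\rangle.$$
We use standard facts about exponential families (Wainwright & Jordan 2008). The function $\Phi_\beta$ is convex. Its gradient is the vector of threshold probabilities minus $\theta$, and its second derivative in each coordinate is at most $1/4$. Since $\theta$ is interior to the convex hull of the assignments, a minimizer $\lambda^*$ exists, and
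$$\Delta:=\Phi_\beta(\lambda)-\Phi_\beta(\lambda^*)=\mathrm{KL}(\mu_{\beta,\lambda^*}\,\|\,\mu_{\beta,\lambda}).$$

We maintain $\Delta\le\sigma^2/8$. By Pinsker's inequality, the threshold probabilities of $\mu_{\beta,\lambda}$ are then within $\sigma/4$ of $\theta$. The model is $\sigma/2$-aligned, so Theorem 4 applies to it.

Every state also has probability at least $\sigma/2$. The ratio $\Pr(X_v=a)/\Pr(X_v=a-1)$ is within a factor $e^{2H}$ of $e^{\lambda_{(v,a)}}$. Hence all coordinates of $\lambda$ and $\lambda^*$ have absolute value at most $R=2H+\ln(2/\sigma)$.

At $\beta=0$ the variables are independent, and we start at the explicit minimizer. Put $\xi=\sigma^2/(96mR)$ and alternate two operations.

1. Estimate each partial derivative of $\Phi_\beta$ within $\xi$. If some estimate exceeds $2\xi$ in absolute value, move that coordinate downhill by $\xi$ and repeat. Each move lowers $\Delta$ by at least $\xi^2/2$. When no move remains, convexity gives $\Delta\le3\xi\cdot2mR=\sigma^2/16$.
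2. Increase $\beta$ by $\sigma^2/(32H)$, stopping at 1. This changes $\Phi_\beta$ uniformly by at most $\sigma^2/32$, so $\Delta\le\sigma^2/8$ afterward.

After polynomially many calls to Theorem 4, we have a vector $\lambda$ with $\Phi_1(\lambda)\le\min\Phi_1+\sigma^2$, and we can estimate $\ln Z_{1,\lambda}$.

*Optimizing the prescription.* Apply Lemma 2 with $c=-\ln Z$. Take $K$ to be the vectors in $[0,1]^m$ that are nonincreasing along each variable's thresholds, and $y^*$ to be the true threshold probabilities.

Given $y\in K$, choose a schedule along which $y$ is nonincreasing, and set
$$\theta_i=(1-\rho)\,y_{p_i}+\rho\Big(1-\frac i{m+1}\Big).$$
This vector satisfies (1) with $\sigma=\rho/(m+1)$. Fit $\lambda$ as above, and put $\ell(y')=\langle\lambda,y'\rangle-\ln Z_{1,\lambda}$. Jensen's inequality gives $\ell(y^*)\le c$. Since $\Phi_1(0)=\ln Z$, we also have
$$\ell(y)\ge\ell(\theta)-mR\rho=-\Phi_1(\lambda)-mR\rho\ge c-\sigma^2-mR\rho.$$

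An inverse polynomial $\rho$ makes $\sigma^2+mR\rho\le\varepsilon/8$. Estimate $\ln Z_{1,\lambda}$ within $\varepsilon/8$. Lemma 2, with $\Gamma=R\sqrt m$, then gives $\ln Z$ within $\varepsilon/2$. The total number of calls to Theorem 4 is a fixed polynomial, so an inverse polynomial $\zeta$ suffices. ∎

### 5.3 Factors with zeros

We finish the proof with a standard extension of submodular functions (cf. Schrijver 2000). If some factor is identically zero, return zero. Otherwise let $H\ge1$ bound $\sum_i\max|\ln\psi_i|$, with each maximum taken over the factor's support. We can take $H=O(I)$. Put $\kappa=2H+n\ln N+\ln(4/\varepsilon)$.

The support of a factor $\psi$ is closed under union and intersection. Let $u$ be its greatest member, and let $\mathrm{cl}(x)$ be its least member containing $x\cap u$. Replace $-\ln\psi(x)$ by
$$-\ln\psi(\mathrm{cl}(x))+\kappa|\mathrm{cl}(x)|-\kappa|x\cap u|+\kappa|x\setminus u|.$$

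On the support, $y\mapsto-\ln\psi(y)+\kappa|y|$ is increasing and submodular. Moreover, $\mathrm{cl}(x\cup y)=\mathrm{cl}(x)\cup\mathrm{cl}(y)$ and $\mathrm{cl}(x\cap y)\subseteq\mathrm{cl}(x)\cap\mathrm{cl}(y)$. The first two terms are therefore jointly submodular in $x$, and the last two are affine. The new model is positive and attractive.

The last three terms sum to $\kappa$ times the size of the symmetric difference of $x$ and $\mathrm{cl}(x)$. Positive weights are thus unchanged, and the added weight totals at most $N^ne^{H-\kappa}=\varepsilon e^{-H}/4$. The original $Z$ is either zero or at least $e^{-H}$. Run Section 5.2 on the new model, and return its estimate unless that is below $e^{-H}/2$, in which case return zero. This proves Theorem 1. ∎

## 6 Applications and limits

Restricting a variable to a subset of its states preserves attractiveness and does not increase treewidth. Taking ratios of partition functions, and sampling one variable at a time, gives the following.

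**Corollary 1** *In an attractive model with $Z>0$, the time bound of Theorem 1 suffices to estimate $\Pr(X_v\in A_v\text{ for all }v)$ to relative error $\varepsilon$, for arbitrary sets $A_v$. It also suffices to sample within total variation distance $\varepsilon$.*

For a Bayesian network whose instantiated tables are log-supermodular, this gives high-confidence upper and lower bounds on every posterior distribution function. The evidence may lie anywhere in the network. Negative signs are allowed whenever reversing some state orders makes them positive. If a model becomes attractive for each instantiation of $s$ exceptional variables, enumerating them multiplies the cost by $N^s$.

The next theorem shows why Theorem 1 uses both approximation and a condition beyond positive influence.

**Theorem 5** *The following problems are W[1]-hard with treewidth as the parameter.*

*(a) Computing $Z$ exactly for a strictly positive, pairwise attractive model.*

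*(b) Approximating a posterior probability within $1/3$, or the probability of the evidence within a factor 2, in a Bayesian network with only positive influences. This holds with at most four parents per node and one observed Boolean node.*

Proof. We reduce from finding an $r$-clique, $r\ge2$, in a graph on $\{0,\dots,N-1\}$ with adjacency matrix $A$.

(a) Take $r$ variables and give each pair the factor $4^{ab}(1+tA_{ab})$, where $a,b$ are their states and $0\le t\le1$. The first term contributes at least 4 to each nontrivial ratio in Definition 1, and the second at least $1/4$. The model is therefore attractive. Its partition function is a polynomial in $t$ of degree at most $\binom r2$. The coefficient of $t^{\binom r2}$ is positive exactly when an $r$-clique exists, and interpolation recovers it.

(b) Take independent roots $X_1,Y_1,\dots,X_r,Y_r$. Each equals $a\in\{0,\dots,N-1\}$ with probability $c\rho^a$, where $\rho=N^{-2r}/100$ and $c$ normalizes. For $i<j$, add a Boolean node that is true when some $a,b$ with $A_{ab}=1$ satisfy
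$$X_i\ge a,\quad Y_i\ge N-1-a,\quad X_j\ge b,\quad Y_j\ge N-1-b.$$
Compute the conjunction $C$ of these nodes by a chain of binary AND nodes.

If $C$ holds, then $X_i+Y_i\ge N-1$ for every $i$. If all these inequalities are equalities, the $X_i$ form a clique. Put $u=c^{2r}\rho^{r(N-1)}$. Then $\Pr(C)\ge u$ if a clique exists, and $\Pr(C)\le N^{2r}\rho u=u/100$ otherwise.

Add a Boolean root $B$ with probability $u/10$, and observe that $B\vee C$ is true. The evidence has probability at least $u$ in the first case and at most $0.11u$ in the second. The posterior of $B$ is correspondingly at most $1/10$ or at least $10/11$. Every non-root node is a nondecreasing function of its parents, the tables have polynomial size, and the treewidth is at most $2r+2$. ∎

## 7 Related work

Our starting point is the bounding and refinement scheme of Liu and Wellman (1998). Context-dependent abstractions appear in Kozlov and Koller (1997) and Poole (1998). Halman *et al.* (2014) obtain approximation schemes by compressing monotone functions of one state variable. Feldman and Vondrák (2016) approximate bounded submodular set functions by juntas, on average over the Boolean cube. Theorem 3 treats several variables with constraints between them, and its guarantee holds at every point.

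For unrestricted factors, treewidth cannot in general be removed from the exponent of the domain size, under standard complexity assumptions (Marx 2010; Bulatov & Živný 2020). Order structure is known to help with hard constraints. First-order model checking on posets of bounded width is fixed-parameter tractable (Gajarský *et al.* 2015). There the formula, and hence the number of variables, is part of the parameter. Theorem 1 allows arbitrarily many variables and weighted interactions, for which exact evaluation is hard.

Attractive models admit polynomial-time maximization (Bach 2019) and variational bounds on $Z$ (Ruozzi 2012; Djolonga & Krause 2015). Those bounds do not achieve a prescribed relative error. Jerrum and Sinclair (1993) give an approximation scheme on all graphs for ferromagnetic Ising models with consistent fields.

General attractive models include counting the ideals of a poset. That problem is equivalent under approximation to #BIS, counting independent sets in bipartite graphs (Dyer *et al.* 2004). Replacing our factor $2^{O(k^4)}$ by a polynomial would therefore give a fully polynomial scheme for #BIS. Liu and Yin (2026) approximate #BIS, and other log-supermodular sums over $m$ Boolean variables, in time $\exp(\tilde O(m^{1/3}))$. With one Boolean variable per threshold, a bound of that form is superpolynomial in $N$.

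Section 5 adapts several known ideas. Sinclair and Jerrum (1989) showed that rough counts of completions can be boosted to accurate counts, and our particle version resembles the method of Aldous and Vazirani (1994). Arenas *et al.* (2021) alternate sampling with the construction of summaries for tree automata. Singh and Vishnoi (2014) use the duality between counting and fitting marginals. The new structural ingredients are Theorems 2 and 3.

## 8 Summary

Approximate inference in attractive models takes time polynomial in the number of states, with an exponent independent of the treewidth. After the model is aligned, each message has small excess at probable assignments. Each of its increments can then be tabulated on few superstates, and sampling corrects the tables' errors. Positive influences alone give no such guarantee unless Clique has a randomized fixed-parameter algorithm.

The algorithm's polynomial overhead is large, and we do not claim that it is practical as stated. We leave open whether it can be derandomized, and whether $2^{O(w^4)}$ can be reduced to $2^{O(w)}$.
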